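# A short proof of identifiability for MNAR mixtures under a model-wide tail ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture model can lose its identifiability when values are missing not at random (MNAR). Sportisse et al. state that, for continuous and count data, two conditions prevent this: identifiability of the marginal mixture and a total ordering of tails. We give a short proof when the ordering covers, for every variable, all the conditional densities and observation probabilities allowed by the model. If only the $K$ clusters at hand are ordered, as the statement is printed, the claim is false in general. With that weaker ordering on every variable and at least two variables, the same argument proves it in two settings: class-only mechanisms with a strictly increasing link, and Gaussian or Poisson components with the probit link.

## 1 Introduction

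In model-based clustering with MNAR data, each component is seen through its own unknown probability of being observed. Before estimating anything, one needs to know that the two can be separated. The main identifiability result of Sportisse et al. [1, Proposition 2] addresses this question for continuous and count data. It asserts that an identifiable marginal mixture and a total ordering of tails make the whole model identifiable, up to label swapping.

**Related works.** Ordering components by their tails is the method of Teicher [2]. Yakowitz and Spragins [3] relate identifiability to linear independence, and Teicher [4] passes from one variable to several for mixtures of product measures. Miao, Ding and Geng [5] treat univariate normal mixtures with MNAR data under more restricted mechanisms. The argument of [1], which we describe from memory, integrates out all variables but one and then eliminates the components successively, as in [2].

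**Contributions.** Our proof rests on one observation. Let $Q_k(y)$ be the probability that an individual of cluster $k$ with values $y$ is fully observed. The complete cases have density $\sum_k\pi_kf_k(y)Q_k(y)$. Under a model-wide ordering, this function determines

$$\sum_k\pi_kf_k(y)\,Q_k(x)\qquad\text{for two unrelated points }x,y.$$

For fixed $x$, this is a multiple of an ordinary mixture in $y$, so identifiability of the marginal mixture applies directly. There is no induction on the clusters, no matching of labels between variables and no separate step for covariances.

The printed statement cannot be proved verbatim, because it has counterexamples (Section 3.3). We therefore treat both readings of its ordering assumption.

- Theorem 1 orders the whole family of candidates, as Teicher does. It holds for every mechanism, link and dimension.
- Theorem 2 orders only the $K$ clusters, as printed. It holds for $d\ge2$, either for class-only mechanisms with a strictly increasing link, or for Gaussian and Poisson components with the probit link.

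The proofs, in Appendices A and B, invoke no external identifiability result.

## 2 The model-based MNAR clustering setting

### 2.1 Mixture model

An individual has values $y=(y_1,\dots,y_d)$, each in $\mathbb R$ or $\mathbb N$. It belongs to cluster $k\in\{1,\dots,K\}$ with probability $\pi_k$, and then has density $f_k=f(\cdot\,;\theta_k)$, with margins $f_{kj}$. The vector $\pi$ ranges over all positive probability vectors. Identities between densities are understood almost everywhere (a.e.) for Lebesgue or counting measure.

### 2.2 MNAR mechanisms

Let $c_j=1$ when $y_j$ is missing. Given $y$ and the cluster $k$, the $c_j$ are independent, and $c_j=1$ with probability $\rho(\alpha_{kj}+\beta_{kj}y_j)$. The link $\rho$ is a known continuous distribution function.

This is the mechanism MNAR$y^kz^j$ of [1]. The other mechanisms constrain $(\alpha,\beta)$, and MNAR$*$ denotes any of them. The class-only mechanisms MNAR$z$ and MNAR$z^j$ have $\beta=0$.

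The probabilities of being observed are

$$q_{kj}(u)=1-\rho(\alpha_{kj}+\beta_{kj}u),\qquad Q_k(y)=\prod_{j=1}^dq_{kj}(y_j).$$

The law of $(y^{\rm obs},c)$ determines the density of $y$ on the event $\{c=0\}$ and that of $y_j$ on $\{c_j=0\}$. These are

$$g(y)=\sum_k\pi_kf_k(y)Q_k(y),\qquad g_j(u)=\sum_k\pi_kf_{kj}(u)q_{kj}(u).$$

A parameter $(\pi,\theta,\alpha,\beta)$ is *identifiable* if every parameter giving the same law of $(y^{\rm obs},c)$ is obtained from it by permuting labels. Primes will denote such a competing parameter.

## 3 Identifiability

### 3.1 Continuous and count data

Call an indexed family of functions *tail-ordered* if each is nonzero for large $u$ and, of any two, one is negligible compared with the other as $u\to+\infty$.

Let $\mathcal R_j$ be the family of functions $1-\rho(\alpha+\beta u)$, indexed by the pairs $(\alpha,\beta)$ allowed for variable $j$. Let $\mathcal F_j$ be the set of conditional densities of $y_j$ given the other variables, over all allowed components.

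For independent variables within clusters, and for the family of all nondegenerate $d$-variate Gaussians, $\mathcal F_j$ is simply the set of $j$-th margins. For general components the distinction matters (Example 3).

**A1.** The marginal mixture $\sum_k\pi_kf_k$ determines $(\pi,\theta)$ up to label swapping.

**A2.** For every $j$, the products $hr$, indexed by $(h,r)\in\mathcal F_j\times\mathcal R_j$, are tail-ordered.

**A2′.** For every $j$, the $K$ products $f_{1j}q_{1j},\dots,f_{Kj}q_{Kj}$ are tail-ordered.

Assumption A2 concerns the model, whereas A2′ concerns one parameter. In both, the factor written $\rho_k$ in [1] is read as the probability of being observed, since this is the factor that multiplies the density of an observed value.

**Theorem 1 (ordering of the model).** *Under A1 and A2, every parameter is identifiable, for any MNAR$*$ mechanism, any link and any $d\ge1$. The complete-case density $g$ alone determines it up to label swapping.*

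**Theorem 2 (ordering of the clusters).** *Assume A1 and one of the following:*

*(i) the mechanism is MNAR$z$ or MNAR$z^j$, and $\rho$ is strictly increasing;*

*(ii) the link is probit, the mechanism is any MNAR$*$, and each $\mathcal F_j$ consists of Gaussian densities or of Poisson densities.*

*If $d\ge2$, every parameter satisfying A2′ is identifiable. In case (ii), every parameter with all $\beta_{kj}\neq0$ is also identifiable, for any $d\ge1$ and without any ordering.*

In Theorem 2, the competing parameter need not satisfy A2′ or have nonzero slopes.

### 3.2 Which classical models are covered?

Assumption A1 holds for distinct Gaussian components and for distinct products of Poisson densities [3, 4].

For these components, A2 holds with the complementary log-log link $\rho(t)=1-\exp(-e^t)$ and positive slopes. Indeed, the logarithm of the ratio of two products is $e^{\alpha'+\beta'u}-e^{\alpha+\beta u}$ plus a polynomial, and it tends to $\pm\infty$ unless the two pairs coincide.

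With the probit or logit link and unrestricted coefficients, A2 fails, since all observation probabilities with negative slope tend to $1$. Theorem 2 covers the probit link. For the logit link, identifiability itself can fail (Example 2).

### 3.3 Why the printed statement needs a correction

Each of the following non-identifiable parameters satisfies A1 and A2′. The first two are adapted from Examples 7 and 3 of [5].

**Example 1 (one variable).** Take $d=1$, components $N(0,4)$ and $N(0,1)$, and MNAR$z$. The choices

$$(\pi_1,q_1,q_2)=(\tfrac12,\tfrac12,\tfrac12)\quad\text{and}\quad(\tfrac13,\tfrac34,\tfrac38)$$

both give $\pi_1q_1=\pi_2q_2=\frac14$, hence the same observed law. So Theorem 2 needs $d\ge2$.

Under MNAR$z^j$, one can append independent variables whose law and missing rate are the same in both clusters. This shows that ordering a single variable does not suffice either.

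**Example 2 (logit link, any dimension).** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For the logit link,

$$\phi(u-1)\{1-\rho(2u)\}=\phi(u+1)\{1-\rho(-2u)\}.$$

Take $K=1$, zero intercepts and $d$ independent Gaussian variables of variance $1$. Means $1$ with slopes $2$ give the same observed law as means $-1$ with slopes $-2$.

**Example 3 (margins cannot replace conditional densities in A2).** Take $d=K=2$ and allow only the two observation probabilities $q_k(u)=\Phi(-ku)$, $k=1,2$. Cluster $k$ uses $q_k$ for both variables.

Choose small nonzero continuous functions $\eta,\tilde\eta$ with disjoint compact supports, each orthogonal to $q_1$ and $q_2$. Put $G=\phi\otimes\phi$, $H=\eta\otimes\eta$, $\tilde H=\tilde\eta\otimes\tilde\eta$, and allow the four components

$$f_1=G+HQ_2,\quad f_2=G-HQ_1,\quad f_1'=G+\tilde HQ_2,\quad f_2'=G-\tilde HQ_1.$$

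These are densities whose margins all equal $\phi$, and $\phi q_1,\phi q_2$ are tail-ordered.

The four densities are linearly independent. Evaluating a relation outside the supports removes $G$, and the analytic functions $Q_1,Q_2$ are not proportional on any open set. Thus mixtures of two distinct components satisfy A1.

With equal proportions, however, $(f_1,f_2)$ and $(f_1',f_2')$ both give

$$g=\tfrac12G(Q_1+Q_2),\qquad g_1=g_2=\tfrac12\phi\,(q_1+q_2).$$

When $d=2$, these functions determine the observed law. For instance, the pattern in which only $y_1$ is observed has density $g_1-\int g\,dy_2$.

## 4 Concluding remarks

Both theorems come from evaluating the mechanism and the density at different points, which reduces the MNAR problem to the marginal mixture. This step is justified by the model-wide ordering, is automatic for class-only mechanisms, and holds without any ordering for Gaussian or Poisson components with the probit link.

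We do not address categorical data, or generic identifiability for logit mechanisms that depend on $y$.

## Appendix A. Proofs of the theorems

**Lemma 1 (Teicher's argument).** *A tail-ordered family is linearly independent.*

*Proof.* In a nontrivial relation, divide by the dominant function among those with a nonzero coefficient, and let $u\to+\infty$ through points where the relation holds. That coefficient is then zero, a contradiction. ∎

Consider the following *decoupling property*. For every $j$ and all finite lists $a_i\in\mathbb R$, $h_i\in\mathcal F_j$, $r_i\in\mathcal R_j$,

$$\sum_ia_ih_i(u)r_i(u)=0\ \text{ a.e.}\quad\Longrightarrow\quad\text{for every }v,\ \ \sum_ia_ih_i(u)r_i(v)=0\ \text{ a.e.}\tag{D}$$

**Lemma 2.** *Assume A1 and (D). Suppose that $g=g'$, and that the set $X$ where all the $Q_k$ and $Q_k'$ are positive is nonempty. Then, after relabelling,*

$$\theta_k=\theta_k'\quad\text{and}\quad\pi_kQ_k(x)=\pi_k'Q_k'(x)\qquad\text{for all }k\text{ and all }x\in X.\tag{1}$$

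*Proof.* Start from

$$\sum_k\pi_kf_k(y)\prod_jq_{kj}(y_j)=\sum_k\pi_k'f_k'(y)\prod_jq_{kj}'(y_j),$$

and fix $x\in X$. With $y_2,\dots,y_d$ held fixed, each term is a constant times $h(y_1)r(y_1)$, where $h\in\mathcal F_1$ and $r\in\mathcal R_1$. By (D) and Fubini's theorem, we may replace $y_1$ by $x_1$ in all the factors $q_{k1}$ and $q_{k1}'$. The new identity has the same form in $y_2$, and so on. After $d$ replacements,

$$\sum_k\pi_kQ_k(x)\,f_k(y)=\sum_k\pi_k'Q_k'(x)\,f_k'(y).$$

Integrating in $y$ shows that the positive weights on the two sides have the same sum. Dividing by this sum gives two equal marginal mixtures, so A1 yields (1) at $x$, up to a permutation.

Assumption A1 also forces the $\theta_k$ to be distinct, since weight could otherwise be moved between equal components. The permutation matching $\theta'$ to $\theta$ is therefore unique, and does not depend on $x$. ∎

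**Proof of Theorem 1.** In the first sum of (D), collect the terms with the same pair $(h,r)$. By A2 and Lemma 1, all the collected coefficients vanish, so (D) holds. By A2, the set $X$ contains every point with sufficiently large coordinates, so Lemma 2 applies.

Varying only $x_j$ in (1) shows that $q_{kj}'/q_{kj}$ is eventually a positive constant. Applying A2 to $hq_{kj}$ and $hq_{kj}'$, for any $h\in\mathcal F_j$, gives $(\alpha_{kj},\beta_{kj})=(\alpha_{kj}',\beta_{kj}')$. Then (1) gives $\pi_k=\pi_k'$. ∎

**Proof of Theorem 2.** Property (D) is immediate in case (i), where the $r_i$ are constant. In case (ii), it is proved in Appendix B. In both cases $0<\rho<1$, so (1) holds for every $x$. Varying one coordinate at a time gives positive constants $s_k,t_{kj}$ such that

$$\pi_k'=s_k\pi_k,\qquad q_{kj}'=t_{kj}q_{kj},\qquad s_k\prod_jt_{kj}=1.$$

It suffices to show that all these constants equal $1$. Indeed, since $\rho$ is injective, $q_{kj}$ determines $(\alpha_{kj},\beta_{kj})$.

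Suppose that $d\ge2$ and A2′ holds. The equality $g_j=g_j'$ reads

$$\sum_k\pi_k(s_kt_{kj}-1)f_{kj}q_{kj}=0,$$

so $s_kt_{kj}=1$ by Lemma 1. Multiplying over $j$ gives $s_k^{d-1}=1$. Hence $s_k=t_{kj}=1$.

Suppose instead that (ii) holds and all $\beta_{kj}\ne0$. Expand $q_{kj}$ and $q'_{kj}$ in the linearly independent family $\mathcal B$ of Appendix B. Some nonconstant member has coefficient $\pm1$ in $q_{kj}$, and its coefficient in $q'_{kj}$ is $0$ or $\pm1$. Since $t_{kj}>0$, we get $t_{kj}=1$ for all $j$, and then $s_k=1$. ∎

## Appendix B. Decoupling for the probit link

This appendix is needed only for Theorem 2(ii). Let $\mathcal B$ consist of the constant $1$ and the functions

$$b_{\alpha,\beta}(u)=1-\Phi(\alpha+\beta u),\qquad\beta>0.$$

A probit observation probability equals $b_{\alpha,\beta}$ if $\beta>0$, a constant if $\beta=0$, and $1-b_{-\alpha,-\beta}$ if $\beta<0$.

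**Lemma 3.** *The functions $e^Pb$, where $P$ is a real polynomial with $P(0)=0$ and $b\in\mathcal B$, are linearly independent on $\mathbb N$.*

*Proof.* Let $w_{\alpha,\beta}$ be the $N(-\alpha\beta,\beta^2)$ density. Substituting $z=\alpha+\beta u+t/\beta$ in $\int_{\alpha+\beta u}^\infty\phi(z)\,dz$ gives

$$b_{\alpha,\beta}(u)=e^{-\alpha\beta u-\beta^2u^2/2}\int_0^\infty e^{-ut}w_{\alpha,\beta}(t)\,dt.$$

Take a combination of distinct terms $e^Pb$ with nonzero coefficients. Insert this formula and group the terms by their total exponent $T$, which is again a polynomial vanishing at $0$. The combination becomes

$$\sum_Te^{T(u)}m_T(u),\qquad m_T(u)=a_T+\int_0^\infty e^{-ut}W_T(t)\,dt,$$

where $W_T$ is a linear combination of the $w_{\alpha,\beta}$.

Each $b$ occurs at most once in a group, because $T$ and $b$ determine $P$. Distinct Gaussian densities are tail-ordered, hence independent by Lemma 1. So in each group, $a_T\neq0$ or $W_T\not\equiv0$.

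If $a_T\ne0$, then $m_T(u)\to a_T$. Otherwise $W_T$ is a nonzero bounded analytic function, so $W_T(t)\sim Ct^n$ at $0$ for some $C\ne0$ and $n\ge0$. The ratio $W_T(t)/t^n$ is bounded on $(0,\infty)$, and dominated convergence gives the leading term of Watson's lemma:

$$u^{n+1}m_T(u)=\int_0^\infty e^{-s}s^n\,\frac{W_T(s/u)}{(s/u)^n}\,ds\longrightarrow C\,n!.$$

Thus each $m_T$ is asymptotic to a nonzero multiple of a power of $u$. The difference of two distinct exponents is a nonconstant polynomial, so the functions $e^Tm_T$ are tail-ordered. By Lemma 1, their sum cannot vanish identically on $\mathbb N$. ∎

To deduce (D), note that a Gaussian density is a constant times $e^{P(u)}$, and a Poisson density is a constant times $e^{P(u)}/u!$. In either case $P$ determines the density.

Expand the $r_i$ of (D) in $\mathcal B$. The assumed identity holds on $\mathbb N$, by continuity in the Gaussian case. After multiplication by $u!$ in the Poisson case, Lemma 3 shows that the collected coefficient of every product $h(u)b(u)$ is zero. The second sum in (D) has the same coefficients in front of $h(u)b(v)$, so it vanishes too. ∎

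## References

[1] A. Sportisse, M. Marbac, F. Laporte, G. Celeux, C. Boyer, J. Josse and C. Biernacki. *Model-based clustering with missing not at random data.* arXiv:2112.10425. The numbering "Proposition 2" is that of the slide presentation of this work.

[2] H. Teicher. Identifiability of finite mixtures. *Ann. Math. Statist.* 34 (1963), 1265–1269.

[3] S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. *Ann. Math. Statist.* 39 (1968), 209–214.

[4] H. Teicher. Identifiability of mixtures of product measures. *Ann. Math. Statist.* 38 (1967), 1300–1302.

[5] W. Miao, P. Ding and Z. Geng. Identifiability of normal and normal mixture models with nonignorable missing data. *J. Amer. Statist. Assoc.* 111 (2016), 1673–1683. arXiv:1509.03860.
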